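# SHARP GENERALIZATION ANALYSIS FOR MINIMAX REGRET OPTIMIZATION WITH CVaR AND SPECTRAL RISKS

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines, up to absolute constants, the minimax generalization error of risk-averse minimax regret optimization (MRO) under distribution shift. For the conditional value at risk (CVaR) at level $\alpha$, weights bounded by $B$ and metric entropy of order $\epsilon^{-\theta}$, Tao and Deng stated the rate $(B/\alpha)n^{-1/(2+\theta)}$. We show that the same estimator attains $N^{-1/2}$, $N^{-1/2}\ln N$ or $N^{-1/\theta}$ according as $\theta<2$, $\theta=2$ or $\theta>2$, where $N=n\alpha/B$, and that these rates are optimal. They are special cases of one formula, with matching upper and lower bounds, that holds for every spectral risk measure and every entropy bound.

**Keywords:** Minimax regret optimization; conditional value at risk; spectral risk; distribution shift; minimax lower bound

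## 1 Introduction

When the test distribution is only known to be one of several reweightings of the training distribution, it is natural to ask for a predictor whose regret is small under all of them. This is the minimax regret optimization (MRO) of Agarwal and Zhang [1]. They bounded its generalization error with a covering number at a single scale, and suspected that the logarithm of the number of reweightings in their bound is unavoidable.

Tao and Deng [2] replaced the expected loss in MRO by the conditional value at risk (CVaR) [3]. Consider $n$ samples, level $\alpha$, $K$ weight functions bounded by $B$, an $L$-Lipschitz loss in $[0,M]$, and metric entropy at most $C_\theta\epsilon^{-\theta}$. Their Theorem 1 bounds the excess worst-case regret, with probability $1-\delta$, by
$$
\frac{8B}{\alpha}\max\Big\{M\sqrt{\frac{\ln(2K/\delta)}{n}},\ \Big(\frac{C_\theta2^\theta L^\theta M^2}{n}\Big)^{\frac1{2+\theta}}\Big\}.\tag{1.1}
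$$

More is known for a single distribution. Uniform bounds for CVaR and related risks appear in [4, 5, 6]. Rademacher bounds as in [4], combined with Dudley's chaining [7], already give the classical exponents $n^{-1/2}$ and $n^{-1/\theta}$ (see [8]), but with the factor $1/\alpha$. The effective sample size $n\alpha$ appears in the PAC-Bayesian bound of [9], and Mansouri [10] obtained the minimax rate $\sqrt{\ln|\mathcal F|/(n\alpha)}$ for finite classes $\mathcal F$. Heavy-tailed losses and classes of finite pseudo-dimension are studied in [11]. Importance-weighted estimators of Lipschitz risk functionals are analyzed in [12, 13], and plug-in estimators of more general risk measures in [14, 15]. These results do not identify the optimal rate for a nonparametric class under a family of shifts.

This paper identifies that rate. For CVaR, with $N=n\alpha/B$ and an arbitrary entropy bound $H$, it is
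$$
\int_0^M\min\Big\{1,\sqrt{\frac{H(\epsilon)+\ln(K/\delta)}{N}}\Big\}\,d\epsilon ,\tag{1.2}
$$
and the estimator of [2] attains it. This improves both the exponent of $n$ and the power of $B/\alpha$ in (1.1), for every $\theta$. The lower bound confirms that $\ln K$ is needed, even for two hypotheses.

We obtain (1.2) from a formula that gives the minimax rate, with no logarithmic gap, for every spectral risk measure, including those with unbounded spectrum. The proof cuts the loss into layers at its dyadic quantiles and chains all layers jointly. The layers share the range $[0,M]$, which limits how many of them matter at each scale. The lower bound realizes the same constraint.

Section 2 recalls MRO and the risk measures, and Section 3 defines the estimator. Section 4 proves the upper bound (Theorem 1) and the lower bound (Theorem 2), and specializes them to CVaR (Corollary 1). Section 5 concludes.

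## 2 Preliminaries

### 2.1 Minimax Regret Optimization

Let $\mathcal X\subset\mathbb R^d$ be compact, $\mathcal Y\subset\mathbb R$ and $\mathcal Z=\mathcal X\times\mathcal Y$. The hypothesis space $\mathcal F$ consists of continuous functions on $\mathcal X$ with the norm $\|\cdot\|_\infty$, and $\ell(f,z)\in[0,M]$ is a measurable loss. The sample $z_1,\dots,z_n$ is i.i.d. from an unknown $P_0$.

The shifts are described by a known set $\mathcal W$ of weights $w\ge0$ with $\mathbb E_{P_0}w=1$. The test distribution and its empirical counterpart are
$$
d\mu_w=w\,dP_0,\qquad \hat\mu_w=\frac1n\sum_{i=1}^nw(z_i)\delta_{z_i}.
$$
The total mass of $\hat\mu_w$ need not be one. The regret of $f$ under $w$ is its risk under $\mu_w$ minus the smallest such risk in $\mathcal F$. MRO minimizes the largest regret over $\mathcal W$.

We write $\mu(\varphi)=\int\varphi\,d\mu$. Unless stated otherwise, $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. A power of two is a number $2^i$ with $i\in\mathbb Z$. We put $\epsilon_j=2^{-j}$ and $\mathcal D=\{1,\frac12,\frac14,\dots\}$.

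### 2.2 Conditional Value at Risk and Spectral Risks

A *distortion* is a continuous, concave, nondecreasing $g:[0,\infty)\to[0,1]$ with $g(0)=0$ and $g(1)=1$. Its left derivative $\sigma$ is the *spectrum*. It is nonincreasing, may be unbounded, and satisfies $\sigma(u)\le g(u)/u$.

For a finite measure $\mu$ and $h:\mathcal Z\to[0,M]$, let
$$
Q_\mu h(u)=\inf\{v\ge0:\mu(h>v)\le u\},\qquad u>0 .
$$
This quantile is 1-Lipschitz in $h$ for the supremum norm. For $v\ge0$,
$$
Q_\mu h(u)>v\iff\mu(h>v)>u.\tag{2.1}
$$
The spectral risk [16] of $h$ is
$$
\rho_g(h;\mu)=\int_0^Mg\big(\mu(h>v)\big)\,dv=\int_0^1\sigma(u)\,Q_\mu h(u)\,du,\tag{2.2}
$$
where the two expressions agree by (2.1) and Fubini's theorem.

CVaR at level $\alpha\in(0,1]$ corresponds to $g_\alpha(s)=\min\{1,s/\alpha\}$. Indeed, since $\mu(h>v)$ is nonincreasing in $v$,
$$
\rho_{g_\alpha}(h;\mu)=\min_{0\le\tau\le M}\Big\{\tau+\frac1\alpha\mu\big((h-\tau)_+\big)\Big\}.\tag{2.3}
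$$

## 3 Spectral Risk-based Minimax Regret Optimization

Write $\rho_g^w(f)=\rho_g(\ell(f,\cdot);\mu_w)$ and $\hat\rho_g^w(f)=\rho_g(\ell(f,\cdot);\hat\mu_w)$. The worst-case regret and its excess are
$$
\mathrm{Reg}_g(f)=\sup_{w\in\mathcal W}\Big\{\rho_g^w(f)-\inf_{f'\in\mathcal F}\rho_g^w(f')\Big\},\qquad
\mathcal E_g(f)=\mathrm{Reg}_g(f)-\inf_{f'\in\mathcal F}\mathrm{Reg}_g(f').
$$
We study the plug-in estimator
$$
\hat f_g\in\arg\min_{f\in\mathcal F}\ \sup_{w\in\mathcal W}\Big\{\hat\rho_g^w(f)-\inf_{f'\in\mathcal F}\hat\rho_g^w(f')\Big\}.\tag{3.1}
$$
If an approximate minimizer is used, its optimization error is added to the upper bounds below.

In [2] the empirical CVaR is the infimum of the expression in (2.3) over all real $\tau$. That infimum equals (2.3) when $\hat\mu_w(\mathcal Z)\ge\alpha$, and is $-\infty$ otherwise. Hence $\hat f_{g_\alpha}$ is the estimator of [2] whenever the latter is defined.

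## 4 Uniform Regret Bounds and Their Optimality

### 4.1 Assumptions and the Rate

**Assumption 1** The loss takes values in $[0,M]$, and $|\ell(f,z)-\ell(f',z)|\le L|f(x)-f'(x)|$ for all $f,f'\in\mathcal F$ and $z=(x,y)$.

**Assumption 2** $|\mathcal W|\le K$, and $0\le w\le B$ for all $w\in\mathcal W$.

These are the conditions of [2], without the positive lower bound on the weights. Let $\mathcal N(\mathcal F,\epsilon)$ be the least number of closed balls of radius $\epsilon$, centered in $\mathcal F$, that cover $\mathcal F$.

**Assumption 3** There is a nonincreasing $H:(0,M]\to[1,\infty)$ with $\ln\mathcal N(\mathcal F,\epsilon/L)\le H(\epsilon)$ for $0<\epsilon\le M$.

The polynomial condition of [2] gives $H(\epsilon)=\max\{1,C_\theta(L/\epsilon)^\theta\}$.

Fix $\delta\in(0,1/8]$ and set
$$
m=\frac nB,\qquad\lambda=\ln\frac K\delta,\qquad H_j=H(M\epsilon_j),\qquad t_j=\frac{H_j+\lambda}{m}\quad(j\ge1).
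$$
For $t>0$ and an integer $k\ge1$, define
$$
\omega(t,k)=\max_{I\subset\{0,1,2,\dots\},\ |I|\le k}\Big(\sum_{i\in I}2^{-i}g(2^it)^2\Big)^{1/2}.
$$
A sequence $(k_j)_{j\ge1}$ of positive integers is *admissible* if $\sum_j\epsilon_jk_j\le2$. The minimax rate will be
$$
\Psi_g=M\sup_{(k_j)\text{ admissible}}\ \sum_{j\ge1}\epsilon_j\,\omega(t_j,k_j).\tag{4.1}
$$
Here $k_j$ represents the number of quantile layers of the loss that are thicker than $M\epsilon_j$.

**Lemma 1** (i) The function $\omega$ is nondecreasing in both arguments, and $g(t)\le\omega(t,k)\le\sqrt2$. For real $c\ge1$ and integer $l\ge1$,
$$
\omega(t+t',k)\le\omega(t,k)+\omega(t',k),\qquad\omega(ct,k)\le c\,\omega(t,k),\qquad\omega(t,lk)\le\sqrt l\,\omega(t,k).
$$
(ii) Let $\beta_s=\sqrt s\,\sigma(s)$ for $s\le1/2$. If $t$ is a power of two, then
$$
\omega(t,k)\lesssim g(t)+\sqrt t\max_{A\subset\mathcal D\cap[t,1/2],\ |A|\le k}\Big(\sum_{s\in A}\beta_s^2\Big)^{1/2}.
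$$

**Proof** Concavity gives $g(t+t')\le g(t)+g(t')$ and $g(ct)\le cg(t)$. Part (i) follows from these, the triangle inequality, and splitting $I$ into $l$ parts.

For (ii), put $\beta_s=0$ for $s\ge1$. Then $g(2s)-g(s)\le\sqrt s\,\beta_s$ for every power of two $s$. Telescoping gives
$$
2^{-i/2}g(2^it)\le2^{-i/2}g(t)+\sqrt t\sum_{l=1}^i2^{-l/2}\beta_{2^{i-l}t}.
$$
Take the Euclidean norm over $i\in I$ and apply the triangle inequality to the sum over $l$. ∎

### 4.2 The Upper Bound

Dividing the loss by $M$, we assume $M=1$ in the proofs. For a fixed $w$, write $\mu,\hat\mu$ for $\mu_w,\hat\mu_w$, and $Q,\hat Q$ for their quantiles. For $h:\mathcal Z\to[0,1]$ and $s\in\mathcal D$, define
$$
a_s(h)=Qh(2s),\qquad b_s(h)=Qh(s/4),\qquad r_s(h)=b_s(h)-a_s(h).
$$
The *layer* of $h$ at level $s$ is
$$
T_sh=\operatorname{median}\{a_s(h),h,b_s(h)\}-a_s(h).
$$
It takes values in $[0,r_s(h)]$, and
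$$
\mu(T_sh>0)\le2s,\qquad\|T_sh-T_sh'\|_\infty\le2\|h-h'\|_\infty,\qquad\sum_{s\in\mathcal D}r_s(h)\le3.\tag{4.2}
$$
The first inequality follows from (2.1). The second holds because quantiles and the median are 1-Lipschitz. The third follows by telescoping.

**Proposition 1** Fix $w$, $h$ and $s\in\mathcal D$. With probability at least $1-2e^{-ms/12}$, we have $\hat Qh(u)\in[a_s(h),b_s(h)]$ for all $u\in(s/2,s]$.

**Proof** For any event $E$, the variable $m\hat\mu(E)$ is a sum of independent $[0,1]$-valued variables, and its mean is $m\mu(E)$. Since $\mu(h>b_s)\le s/4$, the multiplicative Chernoff bound gives $\hat\mu(h>b_s)\le s/2$ except with probability $e^{-ms/12}$. In that case $\hat Qh(u)\le b_s$.

The lower bound is trivial if $a_s=0$. Otherwise (2.1) gives $\mu(h\ge a_s)\ge2s$. Hence $\hat\mu(h\ge a_s)>s$ except with probability $e^{-ms/4}$, and then $\hat Qh(u)\ge a_s$. ∎

To control all layers together we use the following form of Yurinskii's martingale argument [17].

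**Lemma 2** Let $G$ be a bounded measurable function of the i.i.d. variables $z_1,\dots,z_n$. Suppose that for each $i$ there is a $G_i$ not depending on $z_i$ with $|G-G_i|\le\varphi(z_i)$. Then for $x>0$, with probability at least $1-e^{-x}$,
$$
G\le\mathbb EG+\sqrt{2nx\,\mathbb E\varphi^2}+2x\|\varphi\|_\infty .
$$

**Proof** Let $\mathbb E_i$ denote expectation given $z_1,\dots,z_i$. The martingale differences of $G$ equal $(\mathbb E_i-\mathbb E_{i-1})(G-G_i)$. They are bounded by $R=2\|\varphi\|_\infty$, and their conditional variances sum to at most $V=n\mathbb E\varphi^2$. For such a martingale, Freedman's inequality [18] states that $\operatorname{Prob}\{G-\mathbb EG\ge y\}\le\exp\{-y^2/(2V+2Ry/3)\}$. The claim follows. ∎

For $\psi,\psi':\mathcal Z\to[0,1]$, define the random pseudometric
$$
Y(\psi,\psi')=\int_0^1\big|(\hat\mu-\mu)\big(\mathbf 1\{\psi>v\}-\mathbf 1\{\psi'>v\}\big)\big|\,dv .
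$$

**Proposition 2** Fix $w$, $\epsilon>0$, $\tau\ge1/m$ and a nonempty $A\subset\mathcal D\cap[\tau,1]$. For $s\in A$, let $\psi_s,\psi_s':\mathcal Z\to[0,1]$ satisfy
$$
\|\psi_s-\psi_s'\|_\infty\le15\epsilon,\qquad\mu(\psi_s\ne\psi_s')\le4s,
$$
and put $R_s=\max\{\epsilon,\|\psi_s\|_\infty,\|\psi_s'\|_\infty\}$. With probability at least $1-e^{-m\tau}$, all $c\in[0,\infty)^A$ satisfy
$$
\sum_{s\in A}\frac{c_s}{\sqrt s}\,Y(\psi_s,\psi_s')\lesssim\epsilon\sqrt\tau\,\|c\|_2+\frac{\|c\|_\infty}{\sqrt m}\sum_{s\in A}\sqrt{\epsilon R_s}.\tag{4.3}
$$

**Proof** First fix $c$. Let $G$ be the left side of (4.3), and let $k=|A|$.

Since $w\le B$, we have $\operatorname{Var}\hat\mu(\varphi)\le\mu(\varphi^2)/m$ for bounded $\varphi$. The integrand of $Y(\psi_s,\psi_s')$ vanishes for $v\ge R_s$. The Cauchy–Schwarz inequality therefore gives
$$
\mathbb EY(\psi_s,\psi_s')\le\sqrt{R_s\,\mu(|\psi_s-\psi_s'|)/m}\le\sqrt{60\,\epsilon R_ss/m}.
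$$
So $\mathbb EG$ is at most a constant times the last term of (4.3).

Put $\Gamma=\sum_sc_ss^{-1/2}|\psi_s-\psi_s'|$. Deleting the $i$-th term of $\hat\mu$ changes $G$ by at most $\varphi(z_i)$, where $\varphi=w\Gamma/n$. We have $\|\varphi\|_\infty\le\|\Gamma\|_\infty/m$ and $n\mathbb E\varphi^2\le\mu(\Gamma^2)/m$. Moreover,
$$
\|\Gamma\|_\infty\lesssim\frac{\epsilon\|c\|_\infty}{\sqrt\tau},\qquad
\mu(\Gamma^2)\lesssim\epsilon^2\sum_{s,s'\in A}c_sc_{s'}\frac{\min\{s,s'\}}{\sqrt{ss'}}\lesssim\epsilon^2\|c\|_2^2 .
$$
The last step holds because the symmetric kernel equals $2^{-|i-i'|/2}$ at $(2^{-i},2^{-i'})$, and so has bounded row sums.

Apply Lemma 2 with $x=m\tau+3k$ and use $m\tau\ge1$. With probability at least $1-e^{-m\tau-3k}$,
$$
G-\mathbb EG\lesssim\epsilon\|c\|_2\big(\sqrt\tau+\sqrt{k/m}\big)+\epsilon\|c\|_\infty\big(\sqrt\tau+k/\sqrt m\big).
$$
Since $\|c\|_\infty\le\|c\|_2\le\sqrt k\|c\|_\infty$ and $k\epsilon\le\sum_s\sqrt{\epsilon R_s}$, this proves (4.3) for the fixed $c$.

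There are $\binom{3k}{k}\le e^{3k}$ nonnegative integer vectors with $\|c\|_1\le2k$. Thus (4.3) holds for all of them with probability at least $1-e^{-m\tau}$. Given any $c\ne0$, use homogeneity to assume $\|c\|_2=\sqrt k$, so that $\|c\|_\infty\ge1$. Rounding its coordinates up gives one of these integer vectors. Rounding does not decrease the left side of (4.3), and it at most doubles $\|c\|_2$ and $\|c\|_\infty$. ∎

We can now prove the main upper bound.

**Theorem 1** Under Assumptions 1–3, with probability at least $1-\delta$, the following holds simultaneously for all distortions $g$:
$$
\mathcal E_g(\hat f_g)\le4\sup_{w\in\mathcal W,\,f\in\mathcal F}\big|\hat\rho_g^w(f)-\rho_g^w(f)\big|\le C\,\Psi_g ,
$$
where $C$ is an absolute constant.

**Proof** The objective in (3.1) differs from $\mathrm{Reg}_g$ by at most twice the supremum. This gives the first inequality. We prove the second in four steps.

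*Step 1: Chains of layers.* The class $\mathcal L=\{\ell(f,\cdot):f\in\mathcal F\}$ has an $\epsilon_j$-net $\mathcal L_j\subset\mathcal L$ with at most $e^{H_j}$ elements. For $h\in\mathcal L$, choose $h_j\in\mathcal L_j$ within distance $\epsilon_j$ of $h$. Set
$$
\psi_{s,0}=0,\qquad\psi_{s,j}=(T_sh_j-3\epsilon_j)_+\quad(j\ge1).
$$
By (4.2), for all $j\ge0$,
$$
\|\psi_{s,j}-T_sh\|_\infty\le5\epsilon_j,\qquad\mu(\psi_{s,j}>0)\le2s,\qquad\psi_{s,j}\le(r_s(h)-\epsilon_j)_+.\tag{4.4}
$$

Let $x_j=H_j+\lambda+j$, and let $\tau_j$ be the smallest power of two with $m\tau_j\ge48x_j$. The sequence $\tau_j$ is nondecreasing and unbounded. Define
$$
A_j=\{s\in\mathcal D:\ s\ge\tau_j,\ \psi_{s,j}\not\equiv0\text{ or }\psi_{s,j-1}\not\equiv0\}.
$$
This set depends only on $w$ and the pair $(h_{j-1},h_j)$, where for $j=1$ the pair means $h_1$ alone. By (4.4), $s\in A_j$ implies $r_s(h)>\epsilon_j$. Summing geometric series and using (4.2), we obtain
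$$
\sum_j\epsilon_j|A_j|\le2\sum_sr_s(h)\le6,\qquad\sum_j\sum_{s\in A_j}\sqrt{\epsilon_jr_s(h)}\lesssim1.\tag{4.5}
$$

*Step 2: The good event.* For every $w$ and $j\ge1$, apply Proposition 1 to every element of $\mathcal L_j$ and every $s\ge\tau_j$.

Also apply Proposition 2 to each of the at most $e^{2H_j}$ pairs $(h_{j-1},h_j)$ that occur with $A_j\neq\emptyset$. Take $A=A_j$, $\epsilon=\epsilon_j$, $\tau=\tau_j$ and the functions $\psi_{s,j},\psi_{s,j-1}$. By (4.4) its hypotheses hold, and $R_s\le r_s(h)$.

The total failure probability is at most
$$
K\sum_{j\ge1}\big(4e^{H_j-4x_j}+e^{2H_j-48x_j}\big)\le5\delta\sum_{j\ge1}e^{-4j}\le\delta .
$$
We work on the complementary event, which does not depend on $g$. Fix $g$, $w$ and $h\in\mathcal L$.

*Step 3: Reduction to layers.* For $s\in\mathcal D$, let $J=J(s)$ be the largest $j$ with $\tau_j\le s$, and let $J=0$ if there is none.

Suppose $J\ge1$ and $u\in(s/2,s]$. Both $Qh_J(u)$ and $\hat Qh_J(u)$ lie in $[a,b]=[a_s(h_J),b_s(h_J)]$. By (2.1),
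$$
|\hat Qh(u)-Qh(u)|\le2\epsilon_J+\int_a^b\big|\mathbf 1\{\hat\mu(h_J>v)>u\}-\mathbf 1\{\mu(h_J>v)>u\}\big|\,dv .
$$
The part of the integral with $v<a+3\epsilon_J$ is at most $3\epsilon_J$. The remaining part, integrated over $u$, is at most
$$
\int_{\{a+3\epsilon_J\le v<b\}}|(\hat\mu-\mu)(h_J>v)|\,dv=Y(\psi_{s,J},0).
$$
Since $\sigma\le2g(s)/s$ on $(s/2,s]$, the triangle inequality for $Y$ gives
$$
\int_{s/2}^s\sigma\,|\hat Qh-Qh|\,du\le5\epsilon_J\int_{s/2}^s\sigma\,du+\frac{2g(s)}s\sum_{j=1}^JY(\psi_{s,j},\psi_{s,j-1}).
$$
This also holds when $J=0$, because all quantiles lie in $[0,1]$. Now sum over $s$, using (2.2) and $\epsilon_{J(s)}=\sum_{j:\tau_j>s}\epsilon_j$. The result is
$$
|\rho_g(h;\hat\mu)-\rho_g(h;\mu)|\le5\sum_j\epsilon_jg(\tau_j)+2\sum_j\sum_{s\in A_j}\frac{g(s)}sY(\psi_{s,j},\psi_{s,j-1}).\tag{4.6}
$$

*Step 4: Summation.* Put $k_j=1+\lfloor|A_j|/6\rfloor$. This sequence is admissible by (4.5), and $|A_j|\le6k_j$. Use (4.3) on $A_j$ with $c_s=g(s)/\sqrt s$. Every $s\in A_j$ has the form $2^i\tau_j$ with $i\ge0$, and $1/m\le\tau_1\le\tau_j$. Hence
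$$
\sqrt{\tau_j}\,\|c\|_2\le\sqrt6\,\omega(\tau_j,k_j),\qquad\|c\|_\infty/\sqrt m\le\omega(\tau_1,1).
$$
By (4.5) and Lemma 1(i), the right side of (4.6) is therefore $\lesssim\sum_j\epsilon_j\omega(\tau_j,k_j)$.

Finally, $\tau_j\le96(t_j+jt_1)$ and $k_j\le2^{j+1}$. Lemma 1(i) gives
$$
\sum_j\epsilon_j\omega(\tau_j,k_j)\lesssim\sum_j\epsilon_j\omega(t_j,k_j)+\omega(t_1,1)\sum_jj2^{-j/2}\lesssim\Psi_g .\qquad∎
$$

Because one event serves all distortions, the level $\alpha$, or the whole spectrum, may be chosen after seeing the data.

### 4.3 The Lower Bound

Fix $g,H,M,L,n,\delta$, a real $B\ge2$ and an integer $K\ge2$. An *estimator* is any rule, possibly randomized, that maps the sample into $\mathcal F$. It may use all information except $P_0$.

We use instances with finite $\mathcal X$, $\mathcal Y=\{0\}$, the loss $L|f(x)-y|$, hypotheses with values in $[0,M/L]$, and $1\in\mathcal W$. After rescaling to $M=L=1$, the loss of $f$ is $f(x)$. Let $\mathcal E^*$ be the supremum of the numbers $\Delta$ for which one such instance satisfies Assumptions 1–3 and has the following property:

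> For every estimator $\hat f$ there is a $P_0$, with $\mathbb E_{P_0}w=1$ for all $w\in\mathcal W$, under which $\operatorname{Prob}\{\mathcal E_g(\hat f)\ge\Delta\}>\delta$.

Our tools are the testing methods of Le Cam and Assouad, and two standard inequalities [19, Chapter 2]. The two error probabilities of any test between $P$ and $P'$ sum to at least
$$
1-\mathrm{TV}(P,P')\ge1-\sqrt{1-\mathsf A^2}\ge\mathsf A^2/2,\qquad\text{where }\mathsf A=\int\sqrt{dP\,dP'}.\tag{4.7}
$$
Also, $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. The affinity $\mathsf A$ is multiplicative over independent observations. Placing the informative data on a rare event is a known device, used for CVaR in [10] and for covariate shift in [20].

**Proposition 3** We have $\mathcal E^*\gtrsim\omega(\lambda/m,1)$, already with $|\mathcal F|=2$. For $g=g_\alpha$, weights with values in $[1/2,B]$ suffice.

**Proof** Choose $p\in(0,1/4]$ and $\kappa,\eta\in(0,1]$ with $mp\eta^2\le\lambda/128$. Let $\mathcal X$ consist of a point $x_0$ and the cube of all $\xi=(\xi_0,\dots,\xi_{K-1})\in\{\pm1\}^K$.

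The two hypotheses are $f_\nu(\xi)=\mathbf 1\{\xi_0=\nu\}$ for $\nu=\pm1$, with $f_\nu(x_0)=0$. The weights are the constant $1$ and, for $1\le k<K$,
$$
w_k(\xi)=\frac B2(1+\kappa\xi_k),\qquad w_k(x_0)=\frac{1-2p}{1-4p/B}\in[\tfrac12,1].
$$
Let $P_*$ spread mass $4p/B$ uniformly on the cube and put the rest at $x_0$. Let $P_{\nu,k}$ have density $1+\eta\nu\xi_0\xi_k$ on the cube and $1$ at $x_0$, relative to $P_*$. All weights have mean one under all these laws.

Under $P_{\nu,k}$, the two hypotheses have equal risk for every weight except $w_k$. For $w_k$, the risk of $f_{\pm\nu}$ is $g(p(1\pm\kappa\eta))$. Thus $\mathcal E_g(f_{-\nu})=0$, and
$$
\mathcal E_g(f_\nu)=\Delta:=g\big(p(1+\kappa\eta)\big)-g\big(p(1-\kappa\eta)\big).
$$
We show that every test for $\nu$ errs with probability greater than $\delta$ under some $P_{\nu,k}$. Put $\zeta=4p\eta^2/B\le1/2$, so that $n\zeta\le\lambda/32$.

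If $K\le1/\delta$, then $\lambda\le2\ln(1/\delta)$. The affinity of $P_{1,1}$ and $P_{-1,1}$ is at least $1-\zeta\ge e^{-2\zeta}$. By (4.7), the errors sum to at least $e^{-4n\zeta}/2\ge\delta^{1/4}/2>2\delta$.

If $K>1/\delta$, then $K\ge9$ and $\lambda\le2\ln K$. Let $\bar P_\nu$ be the average of $P_{\nu,k}^{\otimes n}$ over $k$. The functions $\xi_0\xi_k$ are centered and orthogonal, so
$$
\chi^2(\bar P_\nu\,\|\,P_*^{\otimes n})=\frac{(1+\zeta)^n-1}{K-1}\le\frac{K^{1/16}}{K-1}\le\frac14 .
$$
Hence $\mathrm{TV}(\bar P_1,\bar P_{-1})\le1/2$, and the errors sum to at least $1/2>2\delta$.

In both cases $\mathcal E^*\ge\Delta$. Write $t=\lambda/m$ and take $\kappa=1$.

- The choice $\eta=1$, $p=\min\{t,1\}/128$ gives $\Delta\ge g(t)/64$.
- For $s\in\mathcal D\cap[t,1/2]$, the choice $p=s/2$, $\eta=\sqrt{t/(64s)}$ gives $\Delta\ge s\eta\sigma(s)=\sqrt t\,\beta_s/8$.

Lemma 1(ii), applied at the power of two in $[t,2t)$, proves the first claim.

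For $g_\alpha$, take instead $\kappa=1/2$, $p=\alpha/4$ and $\eta=\min\{1,\sqrt{t/(32\alpha)}\}$. Then all weights are at least $1/2$, and $\Delta=\eta/4$. This suffices because, for $g=g_\alpha$ and every $k$,
$$
\omega(t,k)\asymp\min\{1,\sqrt{t/\alpha}\}.\tag{4.8}
$$
Indeed, for $t\le\alpha$ the numbers $2^{-i}g_\alpha(2^it)^2$ sum to at most $4t/\alpha$, and one of them is at least $t/(2\alpha)$. For $t>\alpha$, (4.8) follows from Lemma 1(i). ∎

To capture the entropy term, we let each observation carry information about many scales at once. Let $q_j$ be the largest power of two not exceeding $\frac14\min\{H_j/m,1\}$, and put
$$
\mathcal J=\{1\}\cup\{j\ge2:q_j>q_{j-1}\}.
$$
This set is finite, and $\sum_{j\in\mathcal J,\,j\le l}q_j\le2q_l\le1/2$ for every $l$.

Take finitely many *regions* $r$, with masses $p_r>0$, offsets $o_r\ge0$, integers $d_{rj}\ge0$ and biases $\eta_{rj}\in[0,1]$ for $j\in\mathcal J$. We require
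$$
\sum_rp_r\le\frac12,\qquad\sum_rd_{rj}\le mq_j,\qquad16mp_r\eta_{rj}^2\le d_{rj},\qquad o_r+\frac13\sum_{j:d_{rj}\ge1}\epsilon_j\le1.\tag{4.9}
$$
Region $r$ consists of all lists $x=(i_j,\xi_j)_{j:d_{rj}\ge1}$ with $i_j\in\{1,\dots,d_{rj}\}$ and $\xi_j=\pm1$. It is a single point if the list is empty. The space $\mathcal X$ is the disjoint union of the regions and a point $x_0$.

For a sign array $\nu=(\nu_{rji})$, set $f_\nu(x_0)=0$ and, on region $r$,
$$
f_\nu(x)=o_r+\frac13\sum_{j:d_{rj}\ge1}\epsilon_j\mathbf 1\{\xi_j\ne\nu_{rji_j}\}.
$$
Let $\mathcal F=\{f_\nu\}$ and $\mathcal W=\{1,w\}$, where $w=B/2$ on the regions and $w(x_0)=(1-\sum p_r)/(1-2\sum p_r/B)\in[\frac12,1]$.

The law $P_\nu$ gives mass $2p_r/B$ to region $r$ and the rest to $x_0$. Within a region the pairs $(i_j,\xi_j)$ are independent, $i_j$ is uniform, and $\mathbb E[\xi_j\mid i_j]=\eta_{rj}\nu_{rji_j}$. Thus $w$ has mean one, and region $r$ has $\mu_w$-mass $p_r$.

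For $d_{rj}\ge1$, let $D_{rj}(\nu',\nu)$ be the fraction of indices $i$ with $\nu'_{rji}\ne\nu_{rji}$. Sums involving $D_{rj}$ or $\gamma_{rj}$ below run over these pairs $(r,j)$.

**Lemma 3** This instance satisfies Assumptions 1–3. Suppose there are $\gamma_{rj}\ge0$ such that, under each $P_\nu$, the hypothesis $f_\nu$ minimizes the risk for both weights and
$$
\rho_g^w(f_{\nu'})-\rho_g^w(f_\nu)\ge\sum\gamma_{rj}D_{rj}(\nu',\nu)\qquad\text{for all }\nu'.
$$
Then $\mathcal E^*\ge\frac18\sum\gamma_{rj}$.

**Proof** Assumptions 1 and 2 are immediate. For Assumption 3, let $\epsilon\in(\epsilon_{l+1},\epsilon_l]$ with $l\ge0$. Arrays that agree for all $j\le l$ give functions within distance $\epsilon_l/3<\epsilon$. So $\ln\mathcal N(\mathcal F,\epsilon)$ is zero if $l=0$, and is at most $2mq_l\le H_l\le H(\epsilon)$ otherwise.

If $\nu$ and $\nu'$ differ in one sign, the affinity of $P_\nu$ and $P_{\nu'}$ is at least
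$$
1-\frac{2p_r\eta_{rj}^2}{Bd_{rj}}\ge1-\frac1{8n}.
$$
For $n$ observations it is at least $7/8$. By (4.7), the errors of any test between the two laws sum to at least $1/2$.

Write $\hat f=f_{\hat\nu}$ and draw $\nu$ uniformly. Each sign is then misidentified with probability at least $1/4$. The variable $\sum\gamma_{rj}D_{rj}(\hat\nu,\nu)$ is at most $\sum\gamma_{rj}$ and has mean at least $\frac14\sum\gamma_{rj}$. Hence it is at least $\frac18\sum\gamma_{rj}$ with probability at least $1/7>\delta$, and the same is true for some fixed $\nu$. Since $\mathrm{Reg}_g(f_\nu)=0$, this variable is a lower bound for $\mathcal E_g(\hat f)$. ∎

**Theorem 2** There is an absolute constant $c>0$ with the following property. For all $g,H,M,L,n$, all $B,K\ge2$ and all $\delta\in(0,1/8]$, there is an instance satisfying Assumptions 1–3 such that every estimator $\hat f$ obeys
$$
\operatorname{Prob}\{\mathcal E_g(\hat f)\ge c\,\Psi_g\}>\delta
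$$
for some $P_0$ under which all weights have mean one. For CVaR, the weights can be chosen with values in $[1/2,B]$.

**Proof** It suffices to show $\Psi_g\lesssim\mathcal E^*$ when $M=L=1$. If $m<1$, then $\omega(\lambda/m,1)\ge1\ge\Psi_g/\sqrt2$, and Proposition 3 applies. So assume $m\ge1$. Then $q_j\ge1/(8m)$ for all $j$. Since $\lambda\ge1$, Proposition 3 also gives
$$
g(1/m)\le\omega(1/m,1)\le\omega(\lambda/m,1)\lesssim\mathcal E^*.\tag{4.10}
$$

*Step 1: Reduction to the scales in $\mathcal J$.* Fix an admissible $(k_l)$. By Lemma 1(i),
$$
\omega(t_l,k_l)\le8\,\omega(q_l,k_l)+k_l\,\omega(\lambda/m,1).
$$
Here we used $H_l/m\le8q_l$ if $H_l\le m$, and $\omega(q_l,k_l)\ge g(1/4)\ge1/4$ otherwise.

For $j\in\mathcal J$, let $k_j'=\big\lceil\sum_{l:q_l=q_j}2^{j-l}k_l\big\rceil$. Then $\sum_{j\in\mathcal J}\epsilon_jk_j'\le3$. If $q_l=q_j$, then $l\ge j$ and $k_l\le2^{l-j}k_j'$, so
$$
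\epsilon_l\,\omega(q_l,k_l)\le2^{-(l-j)/2}\epsilon_j\,\omega(q_j,k_j').
$$
Sum over $l$, and apply (4.10) and Lemma 1(ii). We obtain sets $A_j\subset\mathcal D\cap[q_j,1/2]$ with $\sum_{j\in\mathcal J}\epsilon_j|A_j|\le3$ such that
$$
\sum_l\epsilon_l\,\omega(t_l,k_l)\lesssim\mathcal E^*+U_1+U_2,\tag{4.11}
$$
where
$$
U_1=\sum_{j\in\mathcal J}\epsilon_jg(q_j),\qquad U_2=\sum_{j\in\mathcal J}\epsilon_j\sqrt{q_j}\,V_j,\qquad V_j^2=\sum_{s\in A_j}\beta_s^2 .
$$

*Step 2: $U_1\lesssim\mathcal E^*$.* For $j\in\mathcal J$, put $d_{jj}=\lfloor mq_j\rfloor$ and $p_j=d_{jj}/(16m)$. Use one region for each $j$ with $d_{jj}\ge1$, with offset zero and $\eta_{jj}=1$. Set all other $d_{rj}$ and $\eta_{rj}$ to zero. Then (4.9) holds.

Under $P_\nu$, the function $f_\nu$ vanishes almost surely. On region $j$, the function $f_{\nu'}$ equals $\epsilon_j/3$ on a set of $\mu_w$-mass $p_jD_{jj}$. Restrict the first integral in (2.2) to the disjoint intervals $[\epsilon_j/6,\epsilon_j/3)$. By concavity,
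$$
\rho_g^w(f_{\nu'})\ge\sum_j\frac{\epsilon_j}6g(p_jD_{jj})\ge\sum_j\frac{\epsilon_j}6g(p_j)D_{jj}.
$$
Lemma 3 gives $\sum_j\epsilon_jg(p_j)\lesssim\mathcal E^*$. Since $g(q_j)\le16g(p_j)+g(1/m)$ for all $j\in\mathcal J$, the claim follows from (4.10).

*Step 3: $U_2\lesssim\mathcal E^*$.* Use one region for each $s\in A=\bigcup_jA_j$, with
$$
p_s=\frac s2,\qquad\Delta_s=\frac13\sum_{j:s\in A_j}\epsilon_j,\qquad o_s=\sum_{s'\in A,\ s'>s}\Delta_{s'} .
$$
Let $d_{sj}=\lfloor mq_j\beta_s^2/V_j^2\rfloor$ if $s\in A_j$ and $V_j>0$, and let $d_{sj}=0$ otherwise. Set $\eta_{sj}=\sqrt{d_{sj}/(8ms)}$. This is at most one, because $q_j\le s$ for $s\in A_j$. Since $\sum_s\Delta_s\le1$, all conditions in (4.9) hold.

Under $P_\nu$, conditionally on region $s$, the indicators defining $f_{\nu'}$ are independent Bernoulli variables with means
$$
\frac{1-\eta_{sj}}2+\eta_{sj}D_{sj}(\nu',\nu).
$$
Thus $f_{\nu'}$ stochastically dominates $f_\nu$ on each region. The weights are constant on regions, so $f_\nu$ minimizes both risks.

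On region $s$, all hypotheses take values in $[o_s,o_s+\Delta_s]$. For $v$ in this interval, only regions $s'\le s$ can carry values above $v$, and their total $\mu_w$-mass is at most $s$. Therefore
$$
g\big(\mu_w(f_{\nu'}>v)\big)-g\big(\mu_w(f_\nu>v)\big)\ge\sigma(s)\big[\mu_w(f_{\nu'}>v)-\mu_w(f_\nu>v)\big].
$$
Every region contributes a nonnegative amount to the bracket, so we may keep only region $s$. The intervals have disjoint interiors, and the left side is nonnegative for every $v$. Integrating and summing over $s$ gives
$$
\rho_g^w(f_{\nu'})-\rho_g^w(f_\nu)\ge\sum_{s,j}\frac{s\,\sigma(s)}6\,\epsilon_j\eta_{sj}D_{sj}=\frac1{6\sqrt8}\sum_{s,j}\epsilon_j\beta_s\sqrt{\frac{d_{sj}}m}\,D_{sj}.
$$
By Lemma 3 and the inequality $\sqrt y\le\sqrt{\lfloor y\rfloor}+1$,
$$
U_2\lesssim\mathcal E^*+\sum_{j\in\mathcal J}\epsilon_j\sum_{s\in A_j}\frac{\beta_s}{\sqrt m}.
$$
Let $q$ be the power of two in $(\frac1{16m},\frac1{8m}]$. Every $s\in A$ is at least $q$, so
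$$
\beta_s/\sqrt m\le4g(s)\sqrt{q/s}\le4\,\omega(q,1)\le4\,\omega(1/m,1).
$$
The double sum is thus at most $12\,\omega(1/m,1)\lesssim\mathcal E^*$.

Taking the supremum over $(k_l)$ in (4.11) gives $\Psi_g\lesssim\mathcal E^*$. The weights in Steps 2 and 3 are at least $1/2$, so the statement on CVaR follows from Proposition 3. ∎

### 4.4 Explicit Rates

**Corollary 1** Let $g=g_\alpha$ and $N=n\alpha/B$. Then $\Psi_g$ equals the integral (1.2) up to absolute constants.

In particular, suppose that Assumptions 1 and 2 hold and that $\ln\mathcal N(\mathcal F,\epsilon)\le C_\theta\epsilon^{-\theta}$ for all $\epsilon>0$. Put $\Lambda=LC_\theta^{1/\theta}$. With probability at least $1-\delta$,
$$
\mathcal E_{g_\alpha}(\hat f_{g_\alpha})\lesssim M\sqrt{\frac{\ln(K/\delta)}N}+
\begin{cases}
\dfrac{\Lambda^{\theta/2}M^{1-\theta/2}}{2-\theta}\,N^{-1/2},&\theta<2,\\[2mm]
\Lambda N^{-1/2}\ln\big(e+M\sqrt N/\Lambda\big),&\theta=2,\\[1mm]
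\dfrac{\theta}{\theta-2}\,\Lambda N^{-1/\theta},&\theta>2.
\end{cases}
$$
For $B,K\ge2$ and $N\ge\ln(K/\delta)$, this bound is minimax optimal up to a factor depending only on $M,\Lambda,\theta$, even if all weights are required to be at least $1/2$.

**Proof** By (4.8), $\Psi_g\asymp M\sum_j\epsilon_j\min\{1,\sqrt{t_j/\alpha}\}$. Since $H$ is monotone, this sum is within a factor of two of (1.2).

For $H(\epsilon)=\max\{1,(\Lambda/\epsilon)^\theta\}$, the integral is at most
$$
M\sqrt{2\lambda/N}+\int_0^M\min\{1,(\Lambda/\epsilon)^{\theta/2}N^{-1/2}\}\,d\epsilon .
$$
Splitting the last integral at $\epsilon=\Lambda N^{-1/\theta}$ gives the three cases, and Theorem 1 applies.

For optimality, apply Theorem 2 with the range $M'=\min\{M,\Lambda\}$ and with $H(\epsilon)=(\Lambda/\epsilon)^\theta$, which is at least one on $(0,M']$. The resulting class has diameter at most $M'/L$, so it satisfies the polynomial condition at every radius. For $N\ge\lambda$, the corresponding integral (1.2) has the displayed order. ∎

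Under the hypotheses of [2], Corollary 1 replaces the term $(B/\alpha)n^{-1/(2+\theta)}$ in (1.1) by $(B/(n\alpha))^{1/\max\{2,\theta\}}$, with one logarithm at $\theta=2$. That logarithm is necessary. In the confidence term, $B/\alpha$ becomes $\sqrt{B/\alpha}$. For a finite class without shift, (1.2) recovers the upper bound of [10].

For CVaR the sequence $(k_j)$ plays no role. The next result shows that it cannot be removed from (4.1) in general.

**Corollary 2** Let $g(s)=\min\{1,\sqrt s\}$, $M=L=1$ and $H(\epsilon)=\epsilon^{-\theta}$. As $m\to\infty$, with constants depending on $\theta,K,\delta$,
$$
\Psi_g\asymp
\begin{cases}
m^{-1/2},&\theta<1,\\
m^{-1/2}(\ln\ln m)^{1/2},&\theta=1,\\
m^{-1/2}(\ln m)^{(\theta-1)/2},&1<\theta<2,\\
m^{-1/2}(\ln m)^{3/2},&\theta=2,\\
m^{-1/\theta},&\theta>2.
\end{cases}
$$

**Proof** Here $2^{-i}g(2^it)^2=\min\{2^{-i},t\}$, so $\omega(t,k)^2\asymp t\min\{k,\ln(e/t)\}$ for $t\le1$. Since $t_j\asymp2^{j\theta}/m$,
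$$
\Psi_g\asymp m^{-1/\theta}+m^{-1/2}\sup_{(k_j)}\sum_{j:\,2^{j\theta}\le m}2^{-j(1-\theta/2)}\min\{k_j,\ln(em2^{-j\theta})\}^{1/2}.
$$
Let $j_0=\lceil\log_2\ln m\rceil$. For the upper bounds, replace the minimum by the logarithm when $j>j_0$. When $j\le j_0$, use $k_j\le2^{j+1}$ if $\theta\ne1$, and $\sum_{j\le j_0}\sqrt{\epsilon_jk_j}\le\sqrt{2j_0}$ if $\theta=1$.

For the lower bounds, take $k_j=\lceil2^j/j_0\rceil$ for $j\le j_0$ if $\theta=1$, and $k_j=2^{j_0}$ for $j>j_0$ if $1<\theta\le2$. In all other cases take $k_j=1$. These sequences are admissible and give the stated orders. ∎

## 5 Conclusion

For every spectral risk measure and every entropy bound, the plug-in MRO estimator attains the minimax excess regret $\Psi_g$ up to an absolute constant. For CVaR this rate is an entropy integral at the effective sample size $n\alpha/B$, which gives the optimal form of the main theorem of [2].

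The lower bound concerns estimators with values in $\mathcal F$, requires $B,K\ge2$, and is a worst case over the instances allowed by the assumptions. It does not exclude faster rates for particular losses, classes or families of shifts.
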